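# An Interior Point Algorithm for Linear Optimization with an Arbitrarily Steep Trigonometric Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trigonometric kernel function of Fathi-Hafshejani and Peyghami has a steepness parameter $p$, and its known iteration bounds grow linearly in $p$. We ask what a very steep barrier really costs. Consider the generic primal-dual algorithm with a nearly central start, threshold $1\le\tau\le n$ and update parameter $\theta\le0.99$. Changing only the step size, we obtain $O\big(\frac{n}{\sqrt\tau}\log\frac n\varepsilon\big)$ iterations, uniformly for all $p\ge\log n$. The order $n/\sqrt\tau$ is optimal for a hundredfold reduction of $\mu$ when $p$ is sufficiently large, among all step sizes that keep the products $x_is_i$ between positive bounds independent of $p$. In this sense, a very steep barrier gives worst case complexity $\Theta(\sqrt n)$ for large-update methods and $\Theta(n)$ for small-update methods.

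*Keywords.* Kernel function, linear optimization, primal-dual interior point methods, lower bounds.

## 1. Introduction

We study the Linear Optimization (LO) problem and its dual,

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ and $n\ge2$.

For Interior Point Methods (IPMs) with the logarithmic kernel, the classical iteration bounds are $O(\sqrt n\log\frac n\varepsilon)$ for small updates and $O(n\log\frac n\varepsilon)$ for large updates. Peng, Roos and Terlaky [11] lowered the second bound to $O(\sqrt n\log n\log\frac n\varepsilon)$ by using steeper barriers. Bai, El Ghami and Roos [3] gave a general analysis, later applied to trigonometric kernels, see e.g. [4, 5]. Outside this framework, Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood by giving separate step sizes to two parts of the Newton direction. Jiang, Kyng and Zöcklein [7] recently replaced Newton recentering by a fixed point computation.

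Fathi-Hafshejani and Peyghami [6] introduced the kernel function

$$\psi(t)=\frac{t^2-1}{2}-\int_1^te^{5p\tan(h(x))}dx,\qquad h(x)=\frac{1-x}{2+4x}\pi,\qquad p\ge1.\tag{1}$$

They give the bound $O\big(\sqrt n\,(p+\frac{\log^2n}{p})\log\frac n\varepsilon\big)$ for large updates and $O(p\sqrt n\log\frac n\varepsilon)$ for small updates. The iteration counts in their tables also tend to rise with $p$. As $p\to\infty$, the function (1) tends to $\frac{t^2-1}2$ for $t\ge1$ and to $+\infty$ for $t<1$. Must the algorithm break down as the barrier turns into this wall? To our knowledge, no published bound for such a family stays finite in the limit.

We show that the answer is governed by the threshold $\tau\in[1,n]$. For a nearly central start, $\theta\le0.99$ and $\varepsilon\le n/2$, an explicit step size gives

$$O\left(\sqrt{n\min\{p,\,n/\tau\}}\,\Big(1+\frac{\log n}p\Big)\log\frac n\varepsilon\right)\tag{2}$$

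iterations (Theorem 5.1). For $\tau=n$, this is $O(\sqrt n\log\frac n\varepsilon)$ for every $p\ge\log n$.

We then prove two lower bounds for reducing $\mu$ by a factor of $100$. They hold for all step sizes that keep $B^{-1}\le x_is_i\le B$, where $B\ge2$ is arbitrary. A variant of the test problem in [6] needs $\Omega(n/\tau)$ iterations once $p$ exceeds a constant times $n^3\log B$ (Theorem 6.2). A second problem needs $\Omega(n/\sqrt\tau)$ iterations for all sufficiently large $p$, which matches (2) (Theorem 6.3). The closest earlier lower bound we know is that of Todd and Ye [13]: long-step Newton methods can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. The exponential lower bounds of [2] concern enormous reductions.

Some ingredients have earlier sources. Away from the wall, the search direction is essentially the affine scaling direction of [10]. Centering only the small products appears in [8], with an $O(n\log\frac1\varepsilon)$ bound. One half of our step size is the normalization used in potential reduction [9]. Our potential resembles the Tanabe–Todd–Ye potential [12], with the largest product in place of the duality gap.

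Section 2 recalls the algorithm, and Section 3 collects estimates for (1). The step size is analyzed in Section 4, and (2) is derived in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e$ for the all-one vector. Products, quotients and functions of vectors are taken coordinatewise. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. Preliminaries

Let $1\le\tau\le n$, $0<\theta<1$ and $0<\varepsilon\le n/2$. We make two assumptions.

*A1:* A strictly feasible point $(x^0,y^0,s^0)$ is given, with $1\le x_i^0s_i^0\le1+\frac1n$ for all $i$.

*A2:* The matrix $A$ has full row rank.

The usual start $x^0=s^0=\mathbf e$ satisfies A1. For $\mu>0$, put

$$v=\sqrt{\frac{xs}\mu},\qquad\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad d=-\psi'(v).$$

With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the search direction is the unique solution of

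$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=d.\tag{3}$$

Since $d_x^Td_s=0$, we have $\|d_x\|,\|d_s\|\le\|d\|=\|d_x-d_s\|$. A step of size $\alpha$ gives

$$v_+^2=(v+\alpha d_x)(v+\alpha d_s)=\Big(v+\frac\alpha2d\Big)^2-\frac{\alpha^2}4(d_x-d_s)^2,\qquad\|v_+\|^2=\|v\|^2+\alpha v^Td.\tag{4}$$

**Algorithm 1.** Generic primal-dual IPM [3, 6, 11]

```
(x, y, s) := (x⁰, y⁰, s⁰);  μ := 1
while nμ > ε do
    μ := (1 − θ)μ;  recompute v
    while Ψ(v) > τ do
        solve (3) and choose α > 0 keeping x and s positive
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);  recompute v
```

We count the total number $N$ of inner iterations. Large-update methods use $\tau=\Theta(n)$ and $\theta=\Theta(1)$. Small-update methods use $\tau=\Theta(1)$ and $\theta=\Theta(1/\sqrt n)$.

## 3. The kernel function

Put $\varphi(t)=5\tan(h(t))$ and $g(t)=e^{p\varphi(t)}$. Then $g(1)=1$, $\psi'=t-g$ and $\psi''=1-p\varphi'g$.

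**Lemma 3.1.** *For the kernel function (1), the following hold.*

*i) $\varphi'(t)\le-1/t^2$ for $t>0$. Hence $g(t')\le g(t)\,e^{-p(1/t-1/t')}$ for $0<t\le t'$.*

*ii) $\psi''\ge1$, $\psi'$ is concave and $\psi'(t)/t$ is increasing. Moreover, $t\psi'(t)$ is increasing on $(0,1]$.*

*iii) For $t\le1$, we have $\psi(t)\ge\frac p2(1-t)^2$ and $(p-1)\int_t^1g\le tg(t)$.*

*iv) If $|\log t|\le\frac1{10p}$, then $p\le\psi''(t)\le9p$.*

*v) If $p\ge2$, then $\psi(t)\ge\frac12\big(t-1-\frac2p\big)$ for $t>0$.*

*Proof.* Since $\cos h(t)=\sin\frac{3\pi t}{2+4t}$, we have

$$-\varphi'(t)=\frac{30\pi}{(2+4t)^2\cos^2h(t)}\ge\frac{10}{3\pi t^2}>\frac1{t^2}.$$

This gives (i), the bound $\psi''\ge1$ and the monotonicity of $\psi'(t)/t=1-g(t)/t$. The inequality $\psi'''<0$ is [6, Lemma 3.2]. On $(0,1]$ we have $\psi''\ge p$ and

$$-(tg)'=(pt|\varphi'|-1)g\ge(p-1)g.$$

These give (iii) and the rest of (ii).

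In (iv), we have $|t-1|\le\frac1{9p}$ and $t\in[0.9,1.12]$. On this interval $2\le|\varphi'|\le4$. Thus $|p\varphi(t)|\le\frac49$ and $\frac12\le g(t)\le2$, which proves (iv).

Finally, if $p\ge2$ and $t\ge1+\frac2p$, then (i) gives $g(t)\le e^{-1}$. So $\psi'(t)\ge\frac12$ there, and (v) follows. □

We will use the identity

$$\Psi(v)=\frac{\|v\|^2-n}2+\sum_{i=1}^n\int_{v_i}^1g(t)\,dt.\tag{5}$$

It shows that $\Psi\le\frac12$ at the starting point. Also, $\psi''\ge1$ gives

$$\Psi(v)\le\tau\quad\Longrightarrow\quad\|v\|^2\le\big(\sqrt n+\sqrt{2\tau}\big)^2\le6n.\tag{6}$$

## 4. A choice for the step size

The default step of [6] is the reciprocal of $\psi''$ at a point of $(0,1]$, so it is at most $1/\psi''(1)<\frac1{2p}$. By (4), every step satisfies $x_+^Ts_+\ge(1-\alpha)x^Ts$. By (6), the final gap is at most $6\varepsilon$. The default step therefore needs at least $p\log\frac n{6\varepsilon}$ iterations on every problem, and a bound uniform in $p$ requires a different step.

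We replace the second derivative by a secant slope. Put

$$q=\min\Big\{p,\frac n\tau\Big\},\qquad l=\min\{1,v_1,\dots,v_n\},\qquad u=\max\{1,v_1,\dots,v_n\}.$$

In an inner iteration $v\ne\mathbf e$, so $l<u$. In Sections 4 and 5, the step size is

$$\hat\alpha=\min\left\{\frac{l}{3\sqrt q\,\|d\|},\ \frac{2(u-l)}{\psi'(u)-\psi'(l)}\right\}.\tag{7}$$

The second term prevents the smallest coordinate from overtaking the largest. We do not require $\Psi$ to decrease. Write

$$r=\frac{\hat\alpha\|d\|}l\le\frac1{3\sqrt q}\le\frac13,\qquad T(t)=t-\frac{\hat\alpha}2\psi'(t).$$

**Lemma 4.1.** *The new iterate is strictly feasible, and*

$$(v_+)_i\le T(v_i),\qquad u_+\le T(u),\qquad\sum_{i=1}^n\log\frac{T(v_i)}{(v_+)_i}\le\frac{r^2}4.$$

*Proof.* The coordinates of $\hat\alpha d_x$ and $\hat\alpha d_s$ have absolute value at most $rl\le l/3$. This gives strict feasibility and $T(v_i)\ge\frac56l$. By (4), $(v_+)_i^2=T(v_i)^2(1-\rho_i)$, where $\rho_i\ge0$ and $\sum\rho_i\le\frac9{25}r^2\le\frac1{25}$. The first inequality follows, and so does the third, because $-\log(1-\rho_i)\le\frac{25}{24}\rho_i$.

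The function $T$ is convex, and (7) gives $T(l)\le T(u)$. Hence $T\le T(u)$ on $[l,u]$. This interval contains every $v_i$ and the point $1=T(1)$, so $u_+\le T(u)$. □

**Lemma 4.2.** *Let $V=3\sqrt{n/(1-\theta)}$. At every inner iteration, $\|v\|\le V$. If $p\ge5n/\tau$, then also $\|v\|^2\ge n+\tau/2$.*

*Proof.* By (6), $\|v\|^2\le6n/(1-\theta)$ just after an update of $\mu$. By Lemma 4.1, a step does not increase a coordinate $v_i\ge1$, and it takes a coordinate $v_i<1$ to at most $\frac76$. Thus $\|v\|^2\le6n/(1-\theta)+2n\le V^2$ throughout the inner loop.

We prove the second claim by induction. At the first inner iteration, $v\ge\mathbf e$ and $\Psi(v)>\tau$, so (5) gives $\|v\|^2>n+2\tau$. Updates of $\mu$ increase $\|v\|$. It remains to consider one step.

If $\|v\|^2\le n+\tau$, then $\Psi(v)>\tau$, (5) and Lemma 3.1(iii) give

$$\sum_{i=1}^nv_ig(v_i)>\frac{(p-1)\tau}2\ge2n\ge\|v\|^2.$$

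So $v^Td>0$, and the step increases $\|v\|$ by (4). If $\|v\|^2>n+\tau$, then $q=n/\tau$ gives

$$\|v_+\|^2\ge\|v\|^2-r\|v\|\ge n+\tau-r\sqrt{2n}\ge n+\tau-\frac{\sqrt{2\tau}}3\ge n+\frac\tau2.\qquad\square$$

Now define

$$\Lambda=1+\frac{\log(V+1)}p,\qquad\omega=\sqrt q\,V\Lambda,\qquad F(v)=q\sum_{i=1}^n\log\frac u{v_i}+\omega\log u.$$

Note that $F\ge0$ and $\omega\ge q$.

**Lemma 4.3.** *Every inner iteration decreases $F$ by at least $\frac1{100}$.*

*Proof.* The function $T(t)/t$ is decreasing and $T(u)\ge1$. So $\lambda(t)=\log(T(t)/t)$ is well defined and decreasing on $[l,u]$, with $\lambda(1)=0$. Put

$$G=\sum_{i=1}^n\big(\lambda(v_i)-\lambda(u)\big),\qquad H=-\lambda(u),\qquad\Gamma=qG+\omega H.$$

Both $H$ and the terms of $G$ are nonnegative. Lemma 4.1 gives

$$F(v_+)\le F(v)-\Gamma+\frac{qr^2}4.\tag{8}$$

We first bound $r$ in terms of $\Gamma$. Let $d^+$ and $d^-$ be the positive and negative parts of $d$, and let $S=\sum_{v_i<1}d_i/v_i$. Since $\log(1+z)\ge\frac23z$ on $[0,\frac16]$, we have $G\ge\hat\alpha S/3$. For $v_i<1$, Lemma 3.1(ii) gives $v_id_i\le l|\psi'(l)|\le l^2S$. Hence

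$$\|d^+\|^2=\sum_{v_i<1}(v_id_i)\frac{d_i}{v_i}\le l^2S^2,\qquad\text{so that}\qquad\frac{\hat\alpha\|d^+\|}l\le3G.$$

The monotonicity of $\psi'(t)/t$ gives $\|d^-\|\le V\psi'(u)/u\le V$. As $H\ge\hat\alpha\psi'(u)/(2u)$, it follows that $\hat\alpha\|d^-\|\le2VH$.

If $l\ge1/\Lambda$, then $\hat\alpha\|d^-\|/l\le2V\Lambda H$. If $l<1/\Lambda$, then $g(l)\ge e^{p(\Lambda-1)}=V+1$, and so $\|d^-\|\le V\le\|d^+\|$. In both cases $r\le6G+2V\Lambda H$. Therefore

$$\sqrt q\,r\le6\Gamma.\tag{9}$$

Since $\sqrt q\,r\le\frac13$, relations (8) and (9) give $F(v_+)\le F(v)-\Gamma/2$. It remains to prove $\Gamma\ge\frac1{50}$.

If the first term attains the minimum in (7), then $\sqrt q\,r=\frac13$ and (9) suffices. Otherwise $T(l)=T(u)$, so $\lambda(l)-\lambda(u)=\log(u/l)$. This number is a term of $G$ if $l<1$, and it equals $H$ if $l=1$. Thus $\Gamma\ge q\log(u/l)$, and we may assume

$$\log\frac ul<\frac1{50q}.\tag{10}$$

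If $p\ge5n/\tau$, then Lemma 4.2 gives $u^2\ge1+\frac1{2q}$. Hence $\log u\ge\frac1{6q}$, contrary to (10).

So $p<5n/\tau$, which implies $p\le5q$. By (10), Lemma 3.1(iv) applies on $[l,u]$. It gives $\hat\alpha\ge\frac2{9p}$ and $\psi'(t)^2\ge2p\psi(t)$ on this interval. Thus $\|d\|^2\ge2p\Psi(v)>2p$, and

$$6\Gamma\ge\sqrt q\,r\ge\sqrt{\frac p5}\cdot\frac2{9p}\cdot\sqrt{2p}>\frac6{50}.\qquad\square$$

## 5. Iteration complexity

We apply the potential to the whole run at once.

**Theorem 5.1.** *Under A1 and A2, for all $p\ge1$ and $1\le\tau\le n$, Algorithm 1 with the step size (7) stops with $x^Ts\le6\varepsilon$ after*

$$N\le150\,\Lambda\sqrt{\frac{n\min\{p,n/\tau\}}{1-\theta}}\left(2+\log\frac n{(1-\theta)\varepsilon}\right)$$

*inner iterations. For $\theta\le0.99$, this gives (2).*

*Proof.* By A1, the initial value of $F$ is at most $\frac q2+\frac\omega{2n}\le\omega$. An update of $\mu$ multiplies $v$ by $(1-\theta)^{-1/2}$, and $u$ by at most the same factor. It therefore raises $F$ by at most $\frac\omega2\log\frac1{1-\theta}$.

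Every value of $\mu$ exceeds $(1-\theta)\varepsilon/n$, so these increases total at most $\frac\omega2\log\frac n{(1-\theta)\varepsilon}$. Lemma 4.3 and $F\ge0$ now bound $N$. The bound on the gap follows from (6). □

**Corollary 5.2.** *If $\theta\le0.99$, then $N=O\big(\frac n{\sqrt\tau}\log\frac n\varepsilon\big)$ uniformly for $p\ge\log n$. In this range, the large-update method takes $O(\sqrt n\log\frac n\varepsilon)$ iterations and the small-update method takes $O(n\log\frac n\varepsilon)$.*

## 6. Lower bounds

Throughout this section, $n$ exceeds a sufficiently large absolute constant, $\theta\le0.99$ and $\varepsilon=n/100$. Every value of $\mu$ then lies in $(10^{-4},1]$, and the final value $\bar\mu$ is at most $10^{-2}$.

A *run* is a terminating execution of Algorithm 1 with arbitrary step sizes $\alpha_0,\dots,\alpha_{N-1}$. For $B\ge2$, it is *$B$-bounded* if all its iterates satisfy $B^{-1}\le x_is_i\le B$.

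This covers the usual rules. By (5) and (6), $\Psi\le301n$ after every update of $\mu$. If no step increases $\Psi$, as with the default step or a line search, then for $p\ge n^3$ Lemma 3.1 gives $\frac12\le v_i\le O(\sqrt n)$. So one may take $B=O(n)$. The step (7) changes each variable by a factor in $[\frac23,\frac43]$, so for $p\ge\log n$ its runs are $B$-bounded with $B=2^{O(n)}$.

The last equation of (3) can be written as

$$\frac{x_i^+-x_i}{x_i}+\frac{s_i^+-s_i}{s_i}=-\alpha+\eta_i,\qquad\eta_i=\frac{\alpha g(v_i)}{v_i}.\tag{11}$$

We call $\eta_i$ the *lift* of coordinate $i$. For large $p$, only the smallest products receive an appreciable lift.

For $1\le j\le n/2$, put $\gamma_j=1+j/n^2$, and let *block $j$* be the problem

$$\min\{-x':\ x'+x''=\tfrac32\gamma_j,\ x',x''\ge0\}.$$

Its dual slacks satisfy $s''=s'+1$. We start it at $(x',x'',s',s'')=(\gamma_j,\gamma_j/2,1,2)$. The direct sum of $n/2$ blocks is the test problem $A=[I,I]$ of [4, 6], with a different right-hand side and a start satisfying A1.

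**Lemma 6.1.** *There are absolute constants $C_0,C_1$ with the following property. Suppose that a problem contains blocks $1,\dots,m_0$ as direct summands, where $m_0\ge n/5$, and that $p\ge C_0n^3\log B$. Then every $B$-bounded run with $N\le n/10$ has all $\alpha_k<1$, and*

$$\sum_k\alpha_k^2\le C_1\frac\tau n,\qquad\sum_k\alpha_k\ge\log\frac1{\bar\mu}-C_1\frac\tau n.\tag{12}$$

*Proof.* Let $Z_j^k$ be the vector $(x'/\gamma_j,\,x''/\gamma_j,\,s',\,s'')$ of block $j$ after $k$ steps. By (11), a step with lifts $\eta',\eta''$ adds

$$\Delta=\frac{(\eta'-\alpha)x'+(\eta''-\alpha)x''}{x'/s'+x''/s''}$$

to both slacks. It multiplies $x'$ by $1-\alpha+\eta'-\Delta/s'$, and similarly for $x''$. Thus $Z_j^{k+1}=\mathcal N(Z_j^k,\alpha_k,\eta',\eta'')$, where the rational map $\mathcal N$ does not depend on $j$.

*A sequence without lifts.* Define $Z^0=(1,\frac12,1,2)$ and $Z^{k+1}=\mathcal N(Z^k,\alpha_k,0,0)$. Let $W_k',W_k''$ be the two complementarity products of $Z^k$, and let $R_k=\prod_{i<k}(1-\alpha_i)$.

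As long as this sequence is positive, its slacks decrease, so $E=x's''+x''s'\le3$. A step without lifts changes $x'$ by $\alpha x'x''/E$ and both slacks by $-\frac32\alpha s's''/E$. Hence

$$W'_{k+1}=(1-\alpha_k)W_k'-\chi_k,\qquad W''_{k+1}=(1-\alpha_k)W_k''+\chi_k,$$

where

$$\chi_k=\frac{3\alpha_k^2W_k'W_k''}{2E^2}\ge\frac{\alpha_k^2W_k'W_k''}6.$$

If $Z^0,\dots,Z^k$ are positive, it follows that $\alpha_i<1$ for $i<k$, and that

$$W_k'\le R_k\exp\Big(-\frac{R_k}6\sum_{i<k}\alpha_i^2\Big),\qquad R_k\le W_k''\le2.\tag{13}$$

*Each step affects at most one new block.* In a $B$-bounded run, each block has $x',x''\le2$ and $\frac32s'\le x's'+x''s''\le2B$. Therefore all entries of $Z_j^k$ lie in $[B^{-4},B^2]$. By (11), any two lifts of block coordinates in the same step differ by at most $4B^6$.

On the box $[B^{-5},B^3]^4\times[0,3]\times[0,1]^2$, the map $\mathcal N$ has Lipschitz constant at most $B^\nu$ in the maximum norm, for an absolute constant $\nu\ge1$. Put $\zeta=B^{-\nu n-4}/(100n^2)$. We claim that

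$$\|Z_j^k-Z^k\|_\infty\le B^{\nu k}\zeta\qquad\text{for }0\le k\le N,\ \ k<j\le m_0.\tag{14}$$

This is clear for $k=0$. Whenever (14) holds, each entry of $Z^k$ is within relative error $1/(100n^2)$ of the corresponding entry of $Z_j^k$. In particular, $Z^k$ is positive and its entries lie in $[B^{-5},B^3]$.

Assume (14) up to some $k<N$, and let $j\ge k+2$. Let $t$ and $t'$ be corresponding coordinates of $v$ in blocks $k+1$ and $j$ at the next step. Since $\log(\gamma_j/\gamma_{k+1})\ge\frac3{4n^2}$, the relative error bound gives $\log(t'/t)\ge\frac1{3n^2}$. By (13) and $\mu>10^{-4}$, we have $t'\le200$. Hence

$$\frac1t-\frac1{t'}\ge\frac1{600n^2}.$$

By Lemma 3.1(i), the lift at $t$ is at least $e^{p/(600n^2)}$ times the lift at $t'$. Both lifts of block $j$ are therefore at most

$$\frac{4B^6}{e^{p/(600n^2)}-1}\le\zeta,$$

provided $C_0$ is large enough. Such a block exists, and the left side of (11) exceeds $-2$, so $\alpha_k<3$. The Lipschitz bound now gives (14) for $k+1$.

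*The last iterate.* There are at least $n/10$ blocks with $j>N$. Since $\Psi\le\tau$ at termination, one of them has $\psi(v')+\psi(v'')\le10\tau/n$. Parts (iii) and (v) of Lemma 3.1 give $v'\ge1-\frac1n$ and $v''\le1+\frac{21\tau}n$. By (13) and (14),

$$\bar\mu\,e^{-O(1/n)}\le W_N'\le R_N\le W_N''\le\bar\mu\,e^{O(\tau/n)}.$$

Thus $R_N\ge10^{-5}$, and (13) yields the first inequality in (12). The second follows by summing $-\log(1-\alpha_k)\le\alpha_k+\alpha_k^2/R_N$. □

**Theorem 6.2.** *Let $n$ be even and $p\ge C_0n^3\log B$. On the direct sum of blocks $1,\dots,n/2$, every $B$-bounded run has $N=\Omega(n/\tau)$.*

*Proof.* We may assume $N\le n/10$. If $C_1\tau\le n$, then (12) and the Cauchy–Schwarz inequality give $1\le(\sum\alpha_k)^2\le NC_1\tau/n$. Otherwise it suffices that $N\ge1$, which holds because the gap must fall from at least $n$ to at most $0.06n$. □

To reach $n/\sqrt\tau$, we add constraints that force short steps at $\Theta(\sqrt\tau)$ different places.

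**Theorem 6.3.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$ and every $1\le\tau\le n$, some LO problem with $n$ variables and real data satisfies A1, A2 and the following. For each $B\ge2$ there is a number $p_0$ such that, for $p\ge p_0$, every $B$-bounded run has*

$$N\ge c_0\frac n{\sqrt\tau}.$$

*Proof.* Put $C_2=3C_1+2$, and fix an integer $L\ge4$ with $\log^2(L/2)\ge2C_2$. Let

$$c_0=\frac1{1200L},\qquad J=\left\lceil\sqrt{\frac\tau{200L}}\right\rceil,\qquad K=2LJ,\qquad M=J\left\lfloor\frac n{48LJ^2}\right\rfloor.$$

For $n\ge48L$, we have $48LJ^2\le n$. Consequently,

$$KM\le\frac n{24},\qquad M\ge\frac n{192L\sqrt\tau}.\tag{15}$$

*The problem.* Take the direct sum of $m_0=\lfloor n/4\rfloor$ blocks and a problem with dual variables $\xi,z_1,\dots,z_M$. The latter has $n-2m_0-2M\ge n/4$ slacks $s_i=\xi$, indexed by a set $I$, and $M$ *pairs* of slacks

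$$s_j'=z_j,\qquad s_j''=z_j+K(\xi-a_j).$$

Each of the values $\frac12+\frac i{2J}$, $1\le i\le J$, is taken by $M/J$ of the numbers $a_j$. We call $(a_j-\frac1{2J},a_j)$ the *window* of pair $j$. There are $J$ disjoint windows.

Choose $\kappa_1,\dots,\kappa_M\in(1,1+\frac1n)$ algebraically independent over $\mathbb Q$. Start at

$$\xi=z_j=1,\qquad x_i=1\ \ (i\in I),\qquad x_j'=\kappa_j,\qquad x_j''=\kappa_j/s_j'',$$

and put $b=Ax^0$. Then A1 and A2 hold.

The primal constraints fix each sum $\beta_j=x_j'+x_j''$, with $\kappa_j\le\beta_j\le3$. They also fix $\sum_{i\in I}x_i+K\sum_jx_j''$. Hence $\sum_{i\in I}x_i\ge\frac n4-3KM\ge\frac n8$ at every feasible point. The final gap is at most $0.06n$, so the final value of $\xi$ is at most $0.48$.

*Passing to the limit.* Suppose the conclusion fails for some $B$. Then there are $B$-bounded runs with $p\to\infty$ and $N<c_0n/\sqrt\tau$. Their iterates are uniformly bounded, because

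$$x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0.$$

By Lemma 6.1, their step sizes are eventually below $1$. Pass to a subsequence on which $N$ is constant and the iterates, the step sizes and $\bar\mu$ converge. The limit iterates are positive, so the lifts converge by (11).

From now on, all symbols denote these limits. Relation (12) and the first equation in (11) still hold. Also $0\le\alpha_k\le1$ and $\xi_N<\frac12$. By Lemma 3.1(iii), $x_i^Ns_i^N\ge\bar\mu$ for all $i$.

Let $w_k=\min_ix_i^ks_i^k$. If $x_i^ks_i^k>w_k$, then by Lemma 3.1(i) the ratio of the lift of coordinate $i$ to that of a minimizing coordinate tends to zero. The latter lift is bounded. So a nonzero limit lift at step $k$ requires $x_i^ks_i^k=w_k$.

*At most $3N$ pairs are ever lifted.* Consider the field

$$\mathbb F=\mathbb Q(\alpha_k,\ \xi_{k+1},\ w_k:\ 0\le k<N).$$

The vector $(x_j'/\kappa_j,\,x_j''/\kappa_j,\,s_j',\,s_j'')$ is initially rational. When both lifts of pair $j$ vanish, its next value is determined by four linear equations: the two equations (11), the constancy of $x_j'+x_j''$, and $s_j''-s_j'=K(\xi-a_j)$. The system is nonsingular because $x_j'/s_j'+x_j''/s_j''>0$. So the vector stays in $\mathbb F^4$ until the pair is first lifted.

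If this happens at step $k$, then one of the two products of the pair equals $w_k$. That product is $\kappa_j$ times a nonzero element of $\mathbb F$, so $\kappa_j\in\mathbb F$. The transcendence degree of $\mathbb F$ is at most $3N$, so at most $3N$ pairs are ever lifted. By (15), $3N<M/2$. Hence at least $J/2$ windows belong to a pair that is never lifted.

*Each such window contains many iterates.* Fix a pair that is never lifted, and drop the index $j$. Let $\sigma$ be the relative change of one of its slacks in a step. By (11), the corresponding product is multiplied by

$$(1+\sigma)(1-\alpha-\sigma)=\Big(1-\frac\alpha2\Big)^2-\Big(\sigma+\frac\alpha2\Big)^2\le\min\Big\{1,\ e^{-\alpha+\alpha^2/2-\sigma^2/2}\Big\}.\tag{16}$$

Let $\sigma_k$ denote the relative changes of $s'$. The product $x's'$ starts at $\kappa\le1+\frac1n$ and ends at a value of at least $\bar\mu$. So (12) and (16) give

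$$\sum_k\sigma_k^2\le C_2\frac\tau n.\tag{17}$$

By (16), both products remain at most $\kappa$. Hence $\min\{s',s''\}\le2\kappa/\beta\le2$, and so $s'\le2$ whenever $\xi\ge a$. On the other hand, $s''>0$ forces $s'>L$ whenever $\xi\le a-\frac1{2J}$.

Let $k_1$ be the last index with $\xi_{k_1}\ge a$, and let $k_2$ be the first later index with $\xi_{k_2}\le a-\frac1{2J}$. Both exist, since $\xi_0=1$ and $\xi_N<\frac12$. Then

$$\sum_{k_1\le k<k_2}\sigma_k\ge\sum_{k_1\le k<k_2}\log(1+\sigma_k)\ge\log\frac L2.$$

By (17) and the Cauchy–Schwarz inequality, $k_2-k_1\ge2n/\tau$. Thus at least $k_2-k_1-1\ge n/\tau$ iterates have $\xi$ in this window. Summing over the windows gives

$$N\ge\frac J2\cdot\frac n\tau\ge\frac n{2\sqrt{200L\tau}}>c_0\frac n{\sqrt\tau},$$

a contradiction. □

## 7. Conclusion

The unbounded growth in $p$ of the bounds in [6] comes from the default step size. With the step (7), a nearly central start and $\theta\le0.99$, the same algorithm takes $O\big(\frac n{\sqrt\tau}\log\frac n\varepsilon\big)$ iterations for all $p\ge\log n$. For a hundredfold reduction of $\mu$ and sufficiently large $p$, no rule whose runs are $B$-bounded, with $B$ independent of $p$, improves on the order $n/\sqrt\tau$. This order is $\sqrt n$ for large updates and $n$ for small updates, the reverse of the classical bounds for the logarithmic kernel.

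The lower bounds do not include the factor $\log\frac n\varepsilon$, and they use starting products in $[1,1+\frac1n]$ rather than an exactly central start. Theorem 6.3 gives no explicit value of $p_0$. We do not claim that (2) is sharp for intermediate values of $p$.
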